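# Limits of Client-Variance Reduction in Federated Learning with Biased Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $S$ of $N$ clients are sampled in each round and that uploads pass through an unbiased compressor of variance $\omega$. The FRECON algorithm of Zhao, Burlachenko, Li and Richtárik then finds an $\epsilon$-stationary point in $O((1+(1+\omega)\sqrt N/S)\epsilon^{-2})$ rounds. Known error-feedback guarantees for biased compressors have $N$ in place of $\sqrt N$. We determine the optimal rate of linear-span methods for every level of bias and variance, up to a factor $O(\log^{5/2}N)$. Any fixed positive bias replaces $\sqrt N$ by $N\exp(-(1+o(1))\sqrt{2\ln(1+1/\omega)\ln N})$, and a new algorithm attains this rate. For contractive compressors with relative error $N^{-a}$, the exponent $1/2$ survives exactly when $a\ge 1/12$. For $\omega\ge\ln N$ our bounds match up to constants, and they show that EF21-PP is optimal for contractive compressors.

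## 1 Introduction

In federated learning, a server trains a model on data that remain on $N$ clients. The task is to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1N\sum_{i=1}^N f_i(x)\Big\},\tag{1.1}$$

where the losses $f_i$ are smooth, possibly nonconvex, and arbitrarily heterogeneous. Only $S$ randomly sampled clients are available in a round, and they upload compressed vectors. Zhao, Burlachenko, Li and Richtárik [1] showed that variance reduction can handle both restrictions at once. We study how far their conclusion extends.

### 1.1 Unbiased and biased compression

Two classes of compressors are standard. *Unbiased* compressors have relative variance at most $\omega$. *Contractive* compressors have relative mean squared error at most $\omega/(1+\omega)$ and may be biased. The second class includes deterministic rounding and Top-$K$, and it is normally used with error feedback. Condat, Yi and Richtárik [5] connected the two classes by tracking bias and variance separately.

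Existing lower bounds do not reveal a large price for bias. With full participation and possibly correlated compressors, Huang et al. [6] found that the two classes have the same complexity up to logarithms. He, Huang and Yuan [7] proved linear-span lower bounds for independent unbiased compressors on convex problems.

### 1.2 Methods with client-variance reduction

Under client sampling, the known upper bounds differ sharply (Table 1). With unbiased compression, the dependence on $N$ is $N^{2/3}$ for COFIG [1], and $\sqrt N$ for FRECON [1] and DASHA-PP [3]. The factor $\sqrt N$ is necessary even without compression [8]. With contractive compression, the bounds for EF21-PP [2] and SCAFCOM [4] are linear in $N$.

The authors of [1] attribute their advantage over EF21-PP to client-variance reduction. However, their methods also assume more about the compressor. This raises the following question:

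> *How much compression bias can client-variance reduction tolerate?*

**Table 1.** Communication rounds in the nonconvex setting, in units of $L\Delta/\epsilon^2$ and without initialization. The relative bias is $\delta$, with $\delta=\infty$ denoting the contractive class. The quantity $\Lambda$ is defined in (2.4).

| Result | Setting | Rounds |
|---|---|---|
| COFIG [1] | $\delta=0$ | $O(1+(1+\omega)(N^{2/3}+\sqrt{\omega N})/S)$ |
| FRECON [1], DASHA-PP [3] | $\delta=0$ | $O(1+(1+\omega)\sqrt N/S)$ |
| EF21-PP [2] | $\delta=\infty$ | $O(1+(1+\omega)N/S)$ |
| Lower bound [6] | $S=N$, correlation allowed | $\Omega(1+\omega)$ |
| Lower bound [8] | no compression | $\Omega(\sqrt N/S)$ |
| **Lower bound (Theorem 3.1)** | all $\omega,\delta$ | $\Omega(1+\Lambda/S)$ |
| **REVISIT (Theorem 4.1)** | $\omega\le\ln N$, all $\delta$ | $O((1+\Lambda/S)\log^{5/2}N)$ |
| **FRECON (Theorem 4.2)** | $\delta\le1$ | $O(1+(1+\omega)(\sqrt N+\delta N)/S)$ |

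### 1.3 Our contributions

1. We prove a lower bound for linear-span methods at every bias and variance. It allows unlimited local computation, memory and downlink communication. For any fixed positive bias, it rules out every polynomial improvement in $N$ over EF21-PP.
2. We design REVISIT, which matches the bound up to logarithms when $\omega\le\ln N$. For contractive compressors it improves on EF21-PP by a factor $e^{\Theta(\sqrt{\log N})}$ at fixed $\omega$ and $S$. It recovers the exponent $1/2$ at relative error $N^{-1/12}$.
3. We analyze FRECON with biased compressors. This settles the remaining regime $\omega\ge\ln N$ up to constants.

## 2 Preliminaries

Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $N\ge3$. The sets $\mathcal S^t$ of sampled clients are independent uniform $S$-subsets of $[N]$, and $p=S/N$. A *visit* is one participation of one client. All methods start at $x^0=0$ and seek $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.

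### 2.1 Assumptions about the functions

**Assumption 2.1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

Clients compute exact gradients, so our lower bound also applies when gradient noise is permitted. The dimension is unrestricted.

### 2.2 Compression operators

For $\omega>0$ and $\delta\in[0,\infty]$, put

$$\alpha=\frac1{1+\omega},\qquad \theta=\sqrt{1-\alpha},\qquad \beta=\min\{1,\delta/\theta\}.$$

**Definition 2.2.** A randomized map $\mathcal C$ is an *$(\omega,\delta)$-compressor* if, for every $v$,

$$\mathbb E\|\alpha\mathcal C(v)-v\|^2\le\theta^2\|v\|^2,\qquad \|\mathbb E\,\mathcal C(v)-v\|\le\delta\|v\|.\tag{2.1}$$

The second condition is dropped when $\delta=\infty$. Different calls use independent randomness.

This is a variant of the two-parameter class of [5]. With $b=v-\mathbb E\,\mathcal C(v)$, expanding the square shows that the first condition is equivalent to

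$$\mathbb E\|\mathcal C(v)-v\|^2+2\omega\langle v,b\rangle\le\omega\|v\|^2.\tag{2.2}$$

Thus $\delta=0$ gives exactly the class of [1]. For $\delta=\infty$, the map $\alpha\mathcal C$ is an arbitrary contractive compressor with relative error $\theta$. For $\delta\le1$, (2.2) gives

$$\mathbb E\|\mathcal C(v)-v\|^2\le3\omega\|v\|^2,\qquad \mathbb E\|\mathcal C(v)\|^2\le3(1+\omega)\|v\|^2.\tag{2.3}$$

Our rates are expressed through

$$\Lambda(\theta,\beta)=\frac{\sqrt N}{1-\theta^2}+\max_{k\ge2}\Lambda_k(\theta,\beta),\qquad \Lambda_k(\theta,\beta)=\frac{k\,\theta^{k-1}\beta N}{(1+\beta^2N)^{1/k}},\tag{2.4}$$

where $k$ ranges over integers. We write $\Lambda=\Lambda(\theta,\beta)$. Its first term is the factor $(1+\omega)\sqrt N$ of FRECON, and its second term is the price of bias.

### 2.3 Linear-span methods

For a subspace $V$, let $V[i]$ be the smallest subspace that contains $V$ and is mapped into itself by $\nabla f_i$. It contains everything client $i$ can produce from $V$ using gradients and linear combinations.

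**Definition 2.3.** A *span method with $m$ calls per visit* starts from $V^0=\operatorname{span}\{\nabla f_i(0):i\in[N]\}$. In round $t$, each client $i\in\mathcal S^t$ sends $m$ successive messages $\mathcal C(v)$. Each input $v$ lies in $V[i]$, where $V$ is spanned by $V^t$ and that client's earlier messages in the round. The space $V^{t+1}$ is spanned by $V^t$ and all messages of the round. After $T$ rounds, the output lies in some $V^T[i]$.

The choices may be random and may depend on the past, on all the functions, and on the compressor. COFIG, FRECON, DASHA-PP, EF21-PP and SCAFCOM with exact gradients are span methods with $m\le2$. Here the two client samples of COFIG count as two rounds.

## 3 Lower Bound: Bias Forces Repeated Visits

### 3.1 Lower bound results

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Let $N\ge1/c$, $S\in[N]$, $m\ge1$, $\omega>0$, $\delta\in[0,\infty]$ and $\epsilon^2\le cL\Delta/\sqrt N$. There exist functions satisfying Assumption 2.1 and one $(\omega,\delta)$-compressor, used by all clients, for which every span method with $m$ calls per visit and $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ needs

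$$T\ge c\,\frac{L\Delta}{\epsilon^2}\left(1+\frac{\Lambda(\theta^m,\beta)}{\sqrt m\,S}\right)$$

rounds. If $\delta=\infty$, the compressor can be taken deterministic and the factor $\sqrt m$ can be removed.

The method receives all initial gradients for free, so the bound does not come from initialization.

Some restriction on methods is necessary, because a client can remove bias before uploading. Known ways to do so use a second, unbiased compressor [11], a family of compressors of increasing accuracy [12], or a random rotation [13]. These operations lie outside Definition 2.3. Theorem 3.1 shows that error feedback, momentum, local steps and control variates cannot substitute for them.

### 3.2 Proof sketch and technical novelty

The full proof is in Appendix A. The objective is a chain of blocks, and passing a block requires learning a unit vector $u$. Each client sees $u$ only inside a sum with a private vector of norm $\ell\asymp1/(\beta\theta^{k-1})$.

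Take $m=1$. The compressor erases $u$ whenever its bias budget permits. A message shrinks the unknown part of the private vector only by about a factor $\theta$, so a client's first $k-1$ messages do not contain $u$. Later messages reveal $u$ weakly, and about $\beta^{-2}$ clients must send one.

Waiting for these repeated visits is a generalized birthday problem [14], and takes about $kN(\beta^2N)^{-1/k}$ visits. Smoothness permits about $L\Delta/(\ell\epsilon^2)$ blocks. The product of these quantities is $\Lambda_kL\Delta/\epsilon^2$.

The chain follows Carmon et al. [9], with the radial map, gate and scaling used by Peng, Tang and Jia [8]. The new ingredients are the compressors that force repeated visits, and explicit dual vectors that bound what all linear combinations of their outputs reveal.

## 4 REVISIT: A Matching Algorithm

### 4.1 REVISIT algorithm

The lower bound suggests that rare returning clients should correct the bias on behalf of everyone. Algorithm 1 does this. A client compresses its remaining error at each visit, and the server divides the $j$-th message by the probability of a $j$-th visit.

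**Algorithm 1:** $\mathrm{Mean}(v_1,\dots,v_N;\ell)$, for $1\le\ell\le\sqrt N$.

1. Let $k$ be the least positive integer with $\beta\theta^k\le1/\ell$. Put $n=\max\{k,\lceil6\ell\Lambda/S\rceil\}$ and $p_j=\Pr(\mathrm{Bin}(n,p)\ge j)$.
2. Put $\alpha_j=\alpha$ for $j\le k$, except that $\alpha_k=1$ if $\delta<\theta$. Set $r_{i,0}=v_i$ and $\hat v=0$.
3. Run $n$ rounds. At its $j$-th visit, for $j\le k$, client $i$ sends $y=\mathcal C(r_{i,j-1})$ and sets $r_{i,j}=r_{i,j-1}-\alpha_jy$. The server adds $\alpha_jy/(Np_j)$ to $\hat v$. At later visits the client sends zero.
4. Return $\hat v$.

REVISIT applies this estimator to gradient differences at dyadic time scales.

**Algorithm 2:** REsidual compression with VISIT weights (REVISIT).

1. Put $\eta=\epsilon/(2L)$, $K=\lceil8L\Delta/\epsilon^2\rceil$ and $\Gamma=28\ln^{3/2}N$. Let $J\ge0$ be the least integer with $2^J\Gamma\ge\sqrt N$. Set $h_i=\nabla f_i(0)$ and $g^0=\frac1N\sum_ih_i$.
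2. For $t=1,\dots,K-1$, set $x^t=x^{t-1}-\eta g^{t-1}/\|g^{t-1}\|$, with $0/0=0$, and compute $g^t$ as follows.
   - If $2^J$ divides $t$, *refresh* for $\lceil\ln(64N)/(\alpha p)\rceil$ rounds: each sampled client sends $y=\mathcal C(\nabla f_i(x^t)-h_i)$ and adds $\alpha y$ to $h_i$. Then set $g^t=\frac1N\sum_ih_i$.
   - Otherwise, let $2^j$ be the largest power of two dividing $t$, and set
   $$g^t=g^{t-2^j}+\mathrm{Mean}\big((\nabla f_i(x^t)-\nabla f_i(x^{t-2^j}))_{i\in[N]};\,2^j\Gamma\big).$$
3. Return a uniformly random point among $x^0,\dots,x^{K-1}$.

This is a span method with $m=1$, and clients compute only when sampled. Repeated compression of residuals appears in [6]. The weights are those of randomized telescoping [15], which [12] applies to compression. Here the truncation level is supplied by client sampling. The nested differences and normalized steps follow SNVRG [16] and SPIDER [17].

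### 4.2 Convergence results

**Theorem 4.1 (REVISIT).** Suppose that Assumption 2.1 holds and $\omega\le\ln N$. For every $(\omega,\delta)$-compressor, REVISIT achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ in

$$O\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac\Lambda S\Big)\log^{5/2}N\right)\text{ rounds.}$$

For larger $\omega$, existing algorithms suffice. The case $\delta>1$ below is due to [2].

**Theorem 4.2 (FRECON with bias).** Suppose that Assumption 2.1 holds and the compressor is an $(\omega,\delta)$-compressor. Use FRECON if $\delta\le1$ and EF21-PP otherwise, with exact initial gradients and the parameters in Appendix C. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ is achieved, with one call per visit, in

$$O\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{(1+\omega)(\sqrt N+\min\{\delta,1\}N)}S\Big)\right)\text{ rounds.}$$

Neither result needs an initial round of full participation. Let $\zeta^2=\frac1N\sum_i\|\nabla f_i(0)\|^2$. Refreshing at $x^0$ from $h_i=0$ for $O((1+\omega)(N/S)\log(2+\zeta/\epsilon))$ rounds makes the mean squared shift error at most $\epsilon^2/64$. Both proofs allow this error, at an additive cost of the same order.

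**Corollary 4.3.** Under the conditions of Theorem 3.1, the optimal number of rounds for span methods with $m=1$ is $\frac{L\Delta}{\epsilon^2}(1+\Lambda/S)$, up to a factor $O(\log^{5/2}N)$. Moreover:

1. For fixed $\omega>0$ and $\delta>0$, as $N\to\infty$,
$$\Lambda=N\exp\Big(-\sqrt{2\ln(1+1/\omega)\ln N}+O(\ln\ln N)\Big).$$
2. For $\delta=\infty$ and $\theta=N^{-a}$ with fixed $a>0$, we have $\Lambda=\Theta(N^{\gamma(a)})$, where
$$\gamma(a)=\max\Big\{\tfrac12,\ \max_{k\ge2}(k-1)\big(\tfrac1k-a\big)\Big\}.$$
In particular, $\gamma(a)=1/2$ if and only if $a\ge1/12$, and $\gamma(a)\le2/3$ if and only if $a\ge1/30$.
3. For $\omega\ge\ln N$, the bound of Theorem 4.2 is optimal up to an absolute constant.

Thus the exponents of FRECON and COFIG extend to contractive compressors up to relative errors $N^{-1/12}$ and $N^{-1/30}$, respectively, and no further.

Part 2 also describes the benefit of several calls per visit. Performing $m$ steps of residual compression gives a contractive compressor with error $\theta^m$, and Theorem 3.1 matches the resulting rate. For fixed $\theta$, the critical number of calls for recovering the exponent $1/2$ is therefore $\ln N/(12\ln(1/\theta))$, to leading order.

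## 5 Conclusion

For span methods with a bounded number of compressor calls per visit, the polynomial speedup of COFIG and FRECON requires vanishing bias. The rate at every bias level is governed by how quickly sampled clients return, and REVISIT attains it up to logarithms where existing methods do not.

The lower bound concerns worst-case compressors, so it does not settle the complexity of a particular one such as Top-$K$. Removing the logarithmic gap for $\omega<\ln N$ and matching the bounds with stochastic gradients are left open.

## Appendix A. Proof of Theorem 3.1

Write $\vartheta=\theta^m$. We may assume that $T\le T_0:=\lceil\frac{L\Delta}{\epsilon^2}(1+\Lambda(\vartheta,\beta)/S)\rceil$. Then at most $n_{\max}=mST_0$ messages are sent.

### A.1 A chain of blocks

Let $w_1,\dots,w_N$ be vectors in a Euclidean space $\mathcal E$, with mean $\bar w$, such that

$$\|\bar w\|\ge1,\qquad \max_i\|w_i\|\le W\le\sqrt N.\tag{A.1}$$

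Call a subspace $Y\subseteq\mathcal E$ *blind* if $|\langle\bar w,y\rangle|\le\|y\|/4$ for every $i$ and every $y\in Y+\mathbb Rw_i$.

**Lemma A.1.** Let $K=\lfloor L\Delta/(c_1W\epsilon^2)\rfloor$ for a suitable absolute constant $c_1$. There are functions on $\mathcal E^K$ satisfying Assumption 2.1 with the following property. For every blind $Y$, every $i$ and every $s\in[K]$, the subspace

$$U=\mathcal E^{s-1}\times(Y+\mathbb Rw_i)\times\{0\}^{K-s}$$

satisfies $\nabla f_i(U)\subseteq U$, and $\|\nabla f\|>2\epsilon$ on $U$.

*Proof.* Dividing all $w_i$ by $\|\bar w\|$ preserves (A.1) and blindness, so assume that $\|\bar w\|=1$. Put

$$\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad \phi(y)=\langle\bar w,\rho(y)\rangle.$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. With $\psi_0=1$ and $\psi_s=\Psi(\phi(y_s))$, define

$$F_i(y_1,\dots,y_K)=\sum_{s=1}^K\Big[\tfrac18\|y_s\|^2-\psi_{s-1}\big(1+\langle w_i,\rho(y_s)\rangle\big)\Big],\qquad F=\frac1N\sum_iF_i.$$

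*Smoothness and gap.* The map $\rho$ and its first two derivatives are bounded by absolute constants. Each summand therefore has Hessian norm $O(W)$. Summands of the same parity involve disjoint blocks, so $F_i$ is $c_0W$-smooth for an absolute $c_0$. Since $|\phi|\le1$, we have $F(0)-\inf F\le2K$.

*Invariance.* On $U$, both $\psi_l$ and its derivative vanish for $l\ge s$. Hence the blocks of $\nabla F_i$ after $s$ vanish, and block $s$ lies in $\operatorname{span}\{y_s,w_i\}$.

*Large gradient.* At a point of $U$, take the first block $y=y_l$ with $\phi(y)<1/2$. Then $\psi_{l-1}=1$. Since $\Psi'\ge0$ and $1+\phi\ge0$, this block of $\nabla F$ is

$$g=y/4-A\nabla\phi(y)\quad\text{for some }A\ge1.$$

Put $r=\sqrt{1+\|y\|^2}$. The Jacobian of $\rho$ acts as $r^{-3}$ along $y$ and as $r^{-1}$ on $y^\perp$. There are three cases.

- If $\|y\|\le1$, then $\|g\|\ge2^{-3/2}-1/4>1/10$.
- If $\|y\|>1$ and $\phi(y)\le0$, the component of $g$ along $y$ exceeds $1/4$.
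- If $\|y\|>1$ and $0<\phi(y)<1/2$, the cosine between $y$ and $\bar w$ lies in $(0,1/\sqrt2)$. The component orthogonal to $y$ gives $\|g\|\ge A/(\sqrt2r)$. Hence $\|g\|\ge1/4-A/r\ge1/4-\sqrt2\|g\|$, and so $\|g\|>1/10$.

Finally, set $f_i(x)=20\epsilon\sigma F_i(x/\sigma)$ with $\sigma=20c_0W\epsilon/L$, and take $c_1=800c_0$. ∎

For small enough $c$ in Theorem 3.1, we always have $K\ge18$.

### A.2 From one block to the chain

Given a compressor on $\mathcal E$, apply it to all blocks of a message with the same random seed. Both conditions in (2.1) are preserved, because squared norms add over blocks. Zero blocks remain zero.

Order the messages by round, then by client, then by call. A *gadget with parameters $(W,M)$* consists of vectors satisfying (A.1), a compressor on $\mathcal E$, and a score $B(I)\ge0$ for each interval $I$ of messages. The score depends only on the client samples and seeds, vanishes on the empty interval, and satisfies the following conditions.

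- **(G1)** The score of an interval is at least the total score of any disjoint subintervals.
- **(G2)** If $I$ consists of $n$ consecutive rounds and $nS\le M$, then $\mathbb EB(I)\le1$.
- **(G3)** With probability at least $3/4$, the following holds for all $I$ with $B(I)\le1$. Start from $Y=\{0\}$. For each message of $I$, let its sender $i$ choose any $v\in Y+\mathbb Rw_i$ and enlarge $Y$ by $\mathcal C(v)$. Then the resulting $Y$ is blind.

**Lemma A.2.** Given a gadget with $M\ge S$, every successful span method on the associated chain needs $T=\Omega\big(\frac M{WS}\cdot\frac{L\Delta}{\epsilon^2}\big)$ rounds.

*Proof.* Allow every message to use all preceding messages, which only helps the method. Divide the messages into consecutive stages, numbered $2,3,\dots$. A stage ends with the first message that makes its score exceed $1$.

Work on the event in (G3). We claim that, when stage $s\le K$ starts, $V^0$ and all earlier messages lie in $\mathcal E^{s-1}\times\{0\}$. For $s=2$, this follows from Lemma A.1 with the blind space $\{0\}$.

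During stage $s$, let $Y$ be spanned by the $s$-th blocks of its messages so far. Before each message the score is at most $1$. By induction over messages, (G3) shows that $Y$ is blind, and Lemma A.1 places the next input in $\mathcal E^{s-1}\times(Y+\mathbb Rw_i)\times\{0\}$. Every message of the stage thus lies in $\mathcal E^s\times\{0\}$, which proves the claim.

Let $Z$ be the number of completed stages. If $Z\le K-2$, the same argument places $\hat x$ in a subspace from Lemma A.1, so $\|\nabla f(\hat x)\|>2\epsilon$. For a successful method this inequality has probability at most $1/2$. Therefore $\Pr(Z\ge K-1)\ge1/4$.

Split the rounds into windows of length $n=\lfloor M/S\rfloor$, with the last possibly shorter. By (G1) and (G2), a window contains at most one completed stage in expectation. Each boundary between windows cuts at most one stage. Hence

$$(K-1)/4\le\mathbb EZ\le2\lceil T/n\rceil,$$

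and $T\ge n(K-9)/8\ge KM/(32S)$. ∎

For the next two gadgets, call $k\ge2$ *admissible* if $\beta\vartheta^{k-1}\sqrt N\ge192$. For such $k$, put

$$q=m(k-1),\qquad \ell=\frac{12}{\beta\theta^q}\le\frac{\sqrt N}{16}.$$

Let $n_i$ denote the number of messages of client $i$ in an interval. If $X$ is its number of visits in $n$ rounds and $nS\le M$, then

$$\mathbb E(X-k+1)_+\le\mathbb E\binom Xk=\binom nkp^k\le\Big(\frac{eM}{kN}\Big)^k.\tag{A.2}$$

### A.3 A deterministic compressor

**Lemma A.3.** If $\delta=\infty$ and $k$ is admissible, there is a gadget with a deterministic compressor and $M/W=\Omega(\Lambda_k(\vartheta,1))$.

*Proof.* Let $\mathcal E$ have orthonormal basis $u$ and $e_{i,j}$, for $i\in[N]$ and $0\le j\le q$. Set $w_i=u+\sum_jd_je_{i,j}$, where the positive weights satisfy

$$1+\sum_{l=j}^qd_l^2=\ell^2\theta^{2j}\qquad(0\le j\le q).$$

Then (A.1) holds with $W=\ell$, and $\|\bar w-u\|\le1/16$. Let $P_{i,j}$ be the orthogonal projection onto $\operatorname{span}\{u,e_{i,j},\dots,e_{i,q}\}$.

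Suppose that exactly one $i$ has $\langle v,e_{i,q}\rangle\ne0$, and that some $j$ satisfies $\|P_{i,j}v\|\le\theta\|v\|$. For the least such $j$, set $\alpha\mathcal C(v)=v-P_{i,j}v$. In all other cases, set $\alpha\mathcal C(v)=v$. This is an $(\omega,\infty)$-compressor.

Take

$$B(I)=2\sum_i\Big\lfloor\frac{n_i}{q+1}\Big\rfloor,\qquad M=\frac{kN}{32}(1+N)^{-1/k}.$$

Condition (G1) is immediate. Condition (G2) follows from (A.2), because $\lfloor mX/(q+1)\rfloor\le(X-k+1)_+$.

If $B(I)\le1$, no client sends more than $q$ messages. We show by induction that $Y\subseteq\operatorname{span}\{e_{i,l}:i\in[N],\,l<n_i\}$, where $n_i$ counts the messages so far.

Consider an input $v=y+aw_i$ with $y\in Y$ and $n_i<q$. If $a=0$, the output lies in $Y$. Otherwise the compressor identifies $i$, and

$$\|P_{i,n_i+1}v\|=|a|\ell\theta^{n_i+1}=\theta\|P_{i,n_i}v\|\le\theta\|v\|.$$

It therefore erases $u$ and all $e_{i,l}$ with $l>n_i$, which completes the induction.

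Every $v=y+aw_i$ now satisfies $\|v\|\ge\|P_{i,q}v\|=12|a|=12|\langle u,v\rangle|$. Since $1/12+1/16<1/4$, the space $Y$ is blind. ∎

### A.4 A compressor with prescribed bias

**Lemma A.4.** For every $\delta>0$ and admissible $k$, there is a gadget with an $(\omega,\delta)$-compressor and $M/W=\Omega(\Lambda_k(\vartheta,\beta)/\sqrt m)$.

*Proof.* **Construction.** Let $\mathcal E$ have orthonormal basis $u,z,e_1,\dots,e_N,\xi_1,\dots,\xi_P$, where $P=2n_{\max}^2$. Set

$$w_i=u+\tau z+\ell e_i,\qquad \tau=\tfrac1{16}\beta\theta(1+2/\omega)^{-n_{\max}/2}.$$

Then (A.1) holds with $W=2\ell$, and $\|\bar w-u\|\le1/8$. The small $z$-coordinate lets the compressor read the coefficient of $w_i$ in its input.

Given $v$, put $a=\langle v,z\rangle/\tau$. Let $b$ be the first of the three vectors $a(u+\tau z)$, $a\tau z$, $0$ that satisfies

$$\|b\|\le\tfrac12\beta\theta\|v-b\|.\tag{A.3}$$

Draw $\xi$ uniformly from $\{\pm\xi_1,\dots,\pm\xi_P\}$ and return

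$$\mathcal C(v)=v-b+\nu\xi,\qquad \nu=\sqrt{\omega\|v-b\|^2-(1+\omega)\|b\|^2}.$$

By (A.3), $\nu^2\ge\frac34\omega\|v-b\|^2$. Also $\|v-b\|\le2\|v\|$, so $\|b\|\le\beta\theta\|v\|\le\delta\|v\|$. Direct substitution gives equality in (2.2). Hence $\mathcal C$ is an $(\omega,\delta)$-compressor.

Take

$$B(I)=128\beta^2\sum_i(n_i-q)_+,\qquad M=\frac{kN}{32\sqrt m}(1+\beta^2N)^{-1/k}.$$

Condition (G1) is immediate. By (A.2), the expected score in (G2) is at most $128m(e/(32\sqrt m))^k\le e^2/8<1$.

With probability at least $3/4$, all messages use different noise coordinates. We prove (G3) on this event.

**Step 1: the form of the messages.** Index the messages of $I$ by $r$. Write the input of sender $i$ as $v_r=y_r+a_rw_i$, with $y_r$ in the current $Y$. We claim that $Y\perp z$ throughout, and that

$$\mathcal C(v_r)-y_r=a_r(\ell e_i+\chi_ru)+\nu_r\xi^r,\qquad\chi_r\in\{0,1\}.\tag{A.4}$$

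Here $\chi_r=0$ if the first candidate for $b$ is chosen, and $\chi_r=1$ if the second is chosen. We call the latter a *leak*. We also claim that $Y$ is orthogonal to each vector

$$\mu_i=\frac{e_i}\ell-\sum_{r\text{ sent by }i\text{ so far}}\frac{a_r}{\nu_r}\xi^r,$$

where terms with $a_r=0$ are omitted. Finally, write $D_n=\|\mu_i\|^{-2}$ after $n$ messages of client $i$. We claim that $D_n\ge\ell^2(1+2/\omega)^{-n}$.

All claims hold initially. Suppose they hold before a message of client $i$, which has already sent $n$ messages. Since $Y\perp z$, the compressor reads $a=a_r$. For each candidate $b$ we have $\langle\mu_i,v_r-b\rangle=a_r$, and so

$$\|v_r-b\|^2\ge a_r^2D_n.\tag{A.5}$$

By the choice of $\tau$, the second candidate satisfies (A.3). Thus one of the first two is chosen, which proves (A.4) and preserves $Y\perp z$.

Moreover, $\nu_r^2\ge\frac34\omega a_r^2D_n$. The updated $\mu_i$ is therefore well defined, and $D_{n+1}^{-1}\le(1+2/\omega)D_n^{-1}$. Since $\xi^r$ is a new coordinate, (A.4) shows that every $\mu_j$ is orthogonal to the enlarged $Y$. This proves the claims.

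**Step 2: a client's first $q$ messages do not leak.** We show by induction that $D_n+4\ge\theta^{2n}\ell^2$ for $n\le q$. If this holds for some $n<q$, then $D_n\ge140/(\beta\theta)^2$. The first candidate has $\|b\|^2\le2a_r^2$, so by (A.5) it satisfies (A.3). The message does not leak.

Furthermore, $\nu_r^2\ge a_r^2(\omega D_n-2(1+\omega))$. Therefore

$$D_{n+1}\ge\Big(\frac1{D_n}+\frac1{\omega D_n-2(1+\omega)}\Big)^{-1}=\theta^2D_n-\frac{2(1-\theta^2)D_n}{D_n-2}\ge\theta^2D_n-4(1-\theta^2).$$

Thus $D_{n+1}+4\ge\theta^2(D_n+4)$, as required. In particular, $D_n\ge140/\beta^2$ for all $n\le q$.

**Step 3: the leaks reveal little.** Let $\tilde\mu_i$ be the final $\mu_i$ with the terms from leaks deleted. For a message that does not leak, (A.3) gives

$$a_r^2\le\tfrac14\beta^2\theta^2\|v_r-b\|^2\le\tfrac13\beta^2\nu_r^2.$$

Together with Step 2, this yields $\|\tilde\mu_i\|^2\le\beta^2/140+\beta^2(n_i-q)_+/3$.

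Fix a client $i_0$. Put $\mathcal A=\{i:n_i>q\}\cup\{i_0\}$ and $\mu=\sum_{i\in\mathcal A}\tilde\mu_i$. The summands are orthogonal, so $B(I)\le1$ implies

$$\|\mu\|^2\le\frac1{140}+\beta^2\sum_i(n_i-q)_+\le\frac1{140}+\frac1{128}<\frac1{64}.$$

The vector $\mu-u$ is orthogonal to $w_{i_0}$ and to every vector in (A.4). Indeed, for a sender in $\mathcal A$ the inner product is $a_r-\chi_ra_r-(1-\chi_r)a_r=0$. For any other sender it vanishes because $\chi_r=0$.

The vectors in (A.4) span $Y$. Hence $|\langle u,y\rangle|=|\langle\mu,y\rangle|\le\|y\|/8$ on $Y+\mathbb Rw_{i_0}$. Since $\|\bar w-u\|\le1/8$, the space $Y$ is blind. ∎

### A.5 Completing the proof

It suffices to obtain each term separately and use the instance for the largest one.

**The term $1$.** Use the identity compressor and $w_i=u+8e_i$, with $u,e_1,\dots,e_N$ orthonormal and $W=9$. For large $N$, (A.1) holds and $\{0\}$ is blind. Lemma A.1 gives, by induction, $V^t[i]\subseteq\mathcal E^{t+1}\times\mathbb Rw_i\times\{0\}$ for $t\le K-2$. Hence $T\ge K-1=\Omega(L\Delta/\epsilon^2)$. This also covers every gadget with $M<S$, since then $M/(WS)<1$.

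**The term $\sqrt N/(1-\vartheta^2)$.** This step combines random erasures, as in [6, 7], with a direction shared among orthogonal client vectors, as in [10]. Take $w_i=\sqrt Ne_i\in\mathbb R^N$ and $W=\sqrt N$. A call succeeds with probability $\alpha$ and returns $v/\alpha$; otherwise it returns $0$. This is an $(\omega,0)$-compressor.

Let $B(I)$ be $32/N$ times the number of messages in $I$ that are the first success of their visit. Conditions (G1) and (G2) hold with $M=N/(32(1-\vartheta^2))$. If $B(I)\le1$, at most $N/32+1$ clients succeed in $I$, allowing for one visit that began before $I$. Then $Y+\mathbb Rw_i$ is supported on at most $N/32+2\le N/16$ coordinates, so $Y$ is blind. Lemma A.2 gives the required term.

**The term $\max_k\Lambda_k$.** Assume $\beta>0$, and let $k$ maximize $\Lambda_k=\Lambda_k(\vartheta,\beta)$. If $k$ is admissible, apply Lemmas A.2 and A.4.

Otherwise, $\Lambda_k\le192k\sqrt N$ and $1+\beta^2N\le(1+192^2)\vartheta^{-2k}$. If $k\ge12$, maximality gives

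$$1\ge\frac{\Lambda_{\lceil k/2\rceil}}{\Lambda_k}\ge\frac12\vartheta^{-\lfloor k/2\rfloor}(1+\beta^2N)^{-1/k}\ge\frac15\vartheta^{-k/4}.$$

Thus $k\le13/(1-\vartheta^2)$, which also holds when $k<12$. So $\Lambda_k$ is dominated by the preceding term.

**Deterministic compressors.** For $\delta=\infty$, replace Lemma A.4 by Lemma A.3. It remains to obtain $\sqrt N/(1-\vartheta^2)$ deterministically. If $\vartheta\le1/2$, use the erasure gadget with the identity compressor and $M=N/32$. If $\vartheta>1/2$, take $k=\lceil1/(1-\vartheta^2)\rceil$. Then $\vartheta^{k-1}\ge e^{-2}$, so $k$ is admissible for large $N$, and $\Lambda_k\ge e^{-2}k\sqrt{N/2}$. Lemma A.3 applies again. ∎

## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** In Algorithm 1, $p_j\ge\pi_j/2$ for $1\le j\le k$, where $\pi_j=\theta^{2(j-1)}\ell^2/N$. Moreover, $p_k\ge1/(2N)$.

*Proof.* We have $N\pi_1=\ell^2\le\ell\Lambda$. For $2\le j\le k$, minimality of $k$ gives $s:=\beta\theta^{j-1}\ell>1$, and hence $\beta^2N>1$. Therefore

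$$Nj\pi_j^{1/j}=Njs^{2/j}(\beta^2N)^{-1/j}\le\sqrt2\,\ell\Lambda_j.$$

The choice of $n$ thus ensures that $np\ge4j\pi_j^{1/j}$ for all $j\le k$.

If $np\ge j$, then $p_j\ge1/2\ge\pi_j/2$, because $\Pr(\mathrm{Bin}(n,p)\ge\lfloor np\rfloor)\ge1/2$ [19]. Otherwise, take $j$ disjoint groups of $\lfloor n/j\rfloor\ge n/(2j)$ rounds. Each contains a visit with probability at least $1-e^{-np/(2j)}\ge np/(4j)$. Hence $p_j\ge(np/(4j))^j\ge\pi_j$.

The last assertion follows from $\theta^{k-1}\ell\ge1$. ∎

**Lemma B.2.** If $\|v_i\|\le R$ for all $i$ and $\omega\le\ln N$, Algorithm 1 satisfies

$$\mathbb E\Big\|\hat v-\frac1N\sum_iv_i\Big\|\le\frac{7R\sqrt{\ln N}}\ell.$$

*Proof.* Generate all residual sequences in advance. They are independent across clients and independent of the sampling. By (2.1), (2.3) and the choice of $\alpha_k$,

$$\mathbb E\|r_{i,j}\|^2\le\theta^{2j}R^2\ \ (j<k),\qquad \mathbb E\|r_{i,k}\|^2\le3\omega\theta^{2(k-1)}R^2,\qquad \|\mathbb Er_{i,k}\|\le\beta\theta^kR\le\frac R\ell.$$

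Since $\ell^2\le N$, it follows that

$$\mathbb E\Big\|\frac1N\sum_ir_{i,k}\Big\|^2\le\frac{(1+3\omega)R^2}{\ell^2}.\tag{B.1}$$

Let $X_i$ be the number of visits of client $i$, and put $M_{i,j}=\mathbf 1\{X_i\ge j\}/p_j$, so that $M_{i,0}=p_0=1$. Summation by parts gives

$$\hat v=\frac1N\sum_i(v_i-r_{i,k}+U_i),\qquad U_i=\sum_{j=1}^k(M_{i,j}-M_{i,j-1})(r_{i,j-1}-r_{i,k}).$$

We have $\mathbb E[M_{i,j}M_{i,l}]=1/p_{\min\{j,l\}}$. The increments of $M_{i,j}$ are therefore centered and uncorrelated, with variances $1/p_j-1/p_{j-1}$. Using Lemma B.1 and $1-s\le\ln(1/s)$, we get

$$\begin{aligned}\mathbb E\|U_i\|^2&\le2R^2\sum_{j=1}^k\frac{\theta^{2(j-1)}}{p_j}\Big(1-\frac{p_j}{p_{j-1}}\Big)+\frac{6\omega R^2\theta^{2(k-1)}}{p_k}\\&\le\frac{2NR^2}{\ell^2}\big(2\ln(2N)+6\omega\big).\end{aligned}\tag{B.2}$$

It remains to control the dependence between clients. If $S=N$, then $U_i=0$. Otherwise, condition on the residuals. Expand $U_i$ in the orthonormal functions

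$$\varphi_{i,A}=\prod_{t\in A}\frac{\mathbf 1\{i\in\mathcal S^t\}-p}{\sqrt{p(1-p)}},$$

where $A$ ranges over nonempty sets of rounds. For $i\ne i'$,

$$\mathbb E[\varphi_{i,A}\varphi_{i',A'}]=\mathbf 1\{A=A'\}\Big(\frac{-1}{N-1}\Big)^{|A|}.$$

Hence $|\mathbb E\langle U_i,U_{i'}\rangle|\le(\mathbb E\|U_i\|^2+\mathbb E\|U_{i'}\|^2)/(2(N-1))$, and so $\mathbb E\|\sum_iU_i\|^2\le2\sum_i\mathbb E\|U_i\|^2$.

The $U_i$ are centered given the residuals. By (B.1) and (B.2), the mean squared error is at most

$$\frac{R^2}{\ell^2}\big(1+27\omega+8\ln(2N)\big)\le\frac{49R^2\ln N}{\ell^2}.\qquad∎$$

*Proof of Theorem 4.1.* The definition of $J$ gives $2^J\le\sqrt N$ and $J\le\ln N$.

**Refreshes.** Put $H=\frac1N\sum_i\mathbb E\|h_i-\nabla f_i(x^t)\|^2$. Suppose that $\sqrt H\le\epsilon/8$ after a refresh, as holds at initialization. Before the next one, $\sqrt H\le\epsilon/8+2^JL\eta\le\sqrt N\epsilon$. Each refresh round multiplies $H$ by at most $1-\alpha p$. The prescribed number of rounds therefore restores $\sqrt H\le\epsilon/8$.

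**Gradient error.** Each $g^t$ is the latest refreshed estimate plus at most $J$ outputs of Algorithm 1, whose targets telescope. At level $j$, the inputs have norm at most $2^j\epsilon/2$. Applying Lemma B.2 conditionally on the past gives

$$\mathbb E\|g^t-\nabla f(x^t)\|\le\frac\epsilon8+J\,\frac{7\epsilon\sqrt{\ln N}}{2\Gamma}\le\frac\epsilon4.$$

**Descent.** Define $x^K$ by the same update. Smoothness gives

$$f(x^{t+1})\le f(x^t)-\eta\|\nabla f(x^t)\|+2\eta\|g^t-\nabla f(x^t)\|+L\eta^2/2.$$

Summing over $t<K$ yields $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\eta K)+\epsilon/2+\epsilon/4\le\epsilon$.

**Rounds.** Every call of Algorithm 1 has $k\le1+(1+\omega)\ln N=O(\ln^2N)$. Level $j$ is used at most $(K-1)2^{-j}$ times, at a cost of $O(\ln^2N+2^j\Gamma\Lambda/S)$ rounds each. There are at most $(K-1)\Gamma/\sqrt N$ refreshes, at a cost of $O((1+\omega)N\ln N/S)$ rounds each. The total is

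$$(K-1)\cdot O\big(\ln^2N+\Gamma\Lambda\ln N/S\big),$$

which is the stated bound. ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The argument tracks bias and variance separately, as in [5]. Set $\lambda=\alpha p$, $h^t=\frac1N\sum_ih_i^t$ and $g^0=h^0$.

An iteration of FRECON sets $x^{t+1}=x^t-\eta g^t$. Put $d_i=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ and $r_i=\nabla f_i(x^t)-h_i^t$. Sampled clients send $\mathcal C(d_i)$ and $\mathcal C(r_i)$, and a client that sends $\mathcal C(r_i)$ adds $\alpha$ times this message to $h_i$. With $\hat d$ and $\hat r$ denoting the two averages of messages,

$$g^{t+1}=\hat d+(1-\lambda)g^t+\lambda(\hat r+h^t).$$

To have $m=1$, collect the two averages in separate rounds. The analysis is the same in either case.

Define

$$G_t=\mathbb E\|g^t-\nabla f(x^t)\|^2,\qquad H_t=\frac1N\sum_i\mathbb E\|r_i\|^2,\qquad D_t=L^2\,\mathbb E\|x^{t+1}-x^t\|^2.$$

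Contraction and Young's inequality give $H_{t+1}\le(1-\lambda/2)H_t+2D_t/\lambda$. Hence

$$\sum_{t<K}H_t\le\frac{2H_0}\lambda+\frac4{\lambda^2}\sum_{t<K}D_t.\tag{C.1}$$

Let $\delta\le1$, and consider vectors $v_i$ with mean squared norm $s^2$. The sampled average of the $\mathcal C(v_i)$ has bias at most $\delta s$. By (2.3), its variance is at most $3(1+\omega)s^2/S=3s^2/(\lambda N)$. With bars denoting averages over all clients,

$$g^{t+1}-\nabla f(x^{t+1})=(1-\lambda)(g^t-\nabla f(x^t))+(\hat d-\bar d)+\lambda(\hat r-\bar r).$$

Separate the conditional mean from the variance, and use $\|(1-\lambda)v+b\|^2\le(1-\lambda)\|v\|^2+\|b\|^2/\lambda$. This gives

$$G_{t+1}\le(1-\lambda)G_t+\frac\kappa\lambda(D_t+\lambda^2H_t),\qquad\kappa=2\delta^2+\frac6N\le4.$$

Since $G_0\le H_0$, (C.1) implies

$$\sum_{t<K}G_t\le\frac{9H_0}\lambda+A^2\sum_{t<K}D_t,\qquad A=\frac{\sqrt{5\kappa}}\lambda.\tag{C.2}$$

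For $\delta>1$, EF21-PP uses $g^t=h^t$, and each sampled client adds $\alpha\mathcal C(\nabla f_i(x^{t+1})-h_i^t)$ to its shift. Then (C.1) still holds and $G_t\le H_t$. So (C.2) holds with $\kappa=1$.

In both cases, the descent inequality of [18] reads

$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2.$$

Take $\eta=1/(L(1+A))$ and sum, using (C.2). A uniformly random iterate among $x^0,\dots,x^{K-1}$ satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta(1+A)}K+\frac{9H_0}{\lambda K}.$$

Exact initialization gives $H_0=0$, and $A=O((1+\omega)(\sqrt N+\min\{\delta,1\}N)/S)$. This proves the theorem. If instead $H_0\le\epsilon^2/64$, the bound grows by $O(1/\lambda)$ rounds. ∎

*Proof of Corollary 4.3.* Suppose first that $\omega\ge\ln N$, and take $k=\lceil1+\omega\rceil$. Then $\theta^{k-1}\ge1/2$ and $(1+\beta^2N)^{1/k}\le e$. Hence $\Lambda_k\ge(1+\omega)\min\{\delta,1\}N/(2e)$, so Theorems 3.1 and 4.2 match. This proves part 3. Together with Theorem 4.1, it also proves the opening assertion.

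For part 1, put $b=\ln(1/\theta)=\frac12\ln(1+1/\omega)$. Uniformly in $k$,

$$\Lambda_k=\Theta\big(kN\exp(-bk-(\ln N)/k)\big).$$

The quantity $bk+(\ln N)/k$ is at least $2\sqrt{b\ln N}$, and it is within $b$ of this value at $k=\lceil\sqrt{(\ln N)/b}\rceil$. Terms with $k>\ln N$ are $O(N^{1-b/2})$, and the first term of $\Lambda$ is $O(\sqrt N)$. The formula follows.

For part 2, $\Lambda_k=\Theta(kN^{(k-1)(1/k-a)})$, and terms with $k>1+2/a$ are bounded. This gives $\gamma(a)$. Finally,

$$\gamma(a)=\frac12\iff a\ge\max_{k\ge2}\frac{k-2}{2k(k-1)}=\frac1{12},\qquad \gamma(a)\le\frac23\iff a\ge\max_{k\ge2}\frac{k-3}{3k(k-1)}=\frac1{30}.\qquad∎$$
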